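# Minimax risk of tensor denoising at sublinear rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real tensor of order $k$, side $n$ and rank at most $r$ is observed in i.i.d. standard Gaussian noise. Such a tensor has about $krn$ free parameters. For fixed $k\ge3$ and $r/n\to0$, we show that the minimax mean squared error over all estimators is $(\kappa_k+o(1))\,krn$, where
$$\kappa_k=\min_{0<q<1}\frac{-q-\log(1-q)}{q^k}>1 .$$
Nothing is assumed about the size, conditioning or incoherence of the signal. For matrices the corresponding constant is $1$, so the parameter count gives the minimax risk at order two and at no higher order.

For $k\ge3$ the worst case is not an infinitely strong signal. It consists of $r$ orthogonal spikes, each at the strength where a single spike first becomes estimable. Comparable results hold for symmetric tensors, for nearly cubic formats, and for multilinear rank $r$ with $r^{k-1}/n\to0$. Our estimator is not computationally efficient.

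## 1. Introduction

A real tensor $X$ of format $n_1\times\cdots\times n_k$ is observed once, as $Y=X+Z$, where the entries of $Z$ are independent standard normal variables. All that is known about $X$ is a bound $r$ on its rank. We ask for the smallest mean squared error (MSE) that any procedure can guarantee.

For matrices, Donoho and Gavish [9] computed the guarantee offered by soft thresholding of singular values, and located its worst case at infinitely strong signals. They also proved a lower bound for all procedures, essentially equal to the number of parameters. They conjectured that this bound is sharp in the low-rank limit, where soft thresholding of square matrices exceeds it by a factor of $3$.

The conjecture says that ignorance of the singular subspaces costs no more than their dimension. Sparse vectors behave differently, since an unknown support costs an additional logarithmic factor [11]. We determine the corresponding factor for tensors of every order.

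### 1.1. Minimax MSE evaluation

Fix $k\ge2$ and let $1\le r\le\min_i n_i$. We consider three classes $\mathbf X_r$.

1. *General tensors* (Ten): $X$ is a sum of at most $r$ outer products $v_1\otimes\cdots\otimes v_k$.
2. *Symmetric tensors* (Sym): all $n_i$ equal $n$, and $X=\sum_{a\le r}c_av_a^{\otimes k}$.
3. *Low multilinear rank* (Tuck): each of the $k$ unfoldings of $X$ has rank at most $r$.

Put $N=n_1+\cdots+n_k$ in cases Ten and Tuck, and $N=n$ in case Sym. The *rank fraction* is
$$\rho=\frac r{\min_i n_i}\quad\text{(Ten, Sym)},\qquad \rho=\max\Big\{\frac r{\min_i n_i},\frac{r^{k-1}}N\Big\}\quad\text{(Tuck)}.$$
When $\rho$ is small, each class has about $rN$ parameters. With $\|\cdot\|$ the Frobenius norm, define
$$R(\hat X,X)=\mathbb E\|\hat X(X+Z)-X\|^2,\qquad \mathcal M^*=\inf_{\hat X}\sup_{X\in\mathbf X_r}R(\hat X,X).$$

Our main result is that, for fixed $k\geq 3$ and cubic format $n_1=\cdots=n_k$,
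$$\frac{\mathcal M^*}{rN}\longrightarrow\kappa_k\qquad\text{as }\rho\to0,$$
in all three cases. Numerically, $\kappa_3\approx1.456$, $\kappa_4\approx1.976$ and $\kappa_5\approx2.348$. We set $\kappa_2=1$, which is the limit for matrices.

### 1.2. Motivations

**1.2.1. Limits on possible guarantees.** Minimax rates for low-rank tensor estimation are known up to constant factors; see Zhang and Xia [23]. To our knowledge, the constant has not been identified for any $k\ge3$. For matrices, optimal shrinkers at fixed rank were derived in [13], and Romanov and Gavish [21] restated the conjecture that the parameter count is sharp. Our result shows that for $k\ge3$ no procedure attains the parameter count, whatever its computational cost.

**1.2.2. Parallels in Bayesian inference.** The number $\sqrt{\kappa_k}$ is the critical inverse temperature of the spherical $k$-spin glass [7]. It is also the estimation threshold in the rank-one spiked tensor model of Richard and Montanari [20]; see [15, 16], and [2] for a nonsymmetric version. Several independent spikes are studied in [6]. Chen, Mourrat and Xia [5] obtained the limiting mutual information for general tensors of fixed rank. For matrices with invariant priors, sublinear rank is treated in [14].

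The variational problem used below is the one that arises in this literature. Those results concern a prescribed prior and a bounded signal-to-noise ratio. A minimax theorem needs three more things: uniformity over signals of arbitrary size and growing rank, an estimator that is not told the prior, and the maximum of the resulting formula over all tensors.

**1.2.3. Indirect observations.** For nuclear norm minimization, the number of Gaussian measurements needed for exact recovery matches the minimax MSE of the associated denoiser [10]. One may ask whether the same relation holds between the best possible procedures. By a standard dimension count, about $rN$ Gaussian measurements determine a fixed member of our classes; see [12] for matrices. For cubic formats, $k\ge3$ and $\rho\to0$, the minimax MSE is larger than this by the factor $\kappa_k$, so the relation fails.

## 2. Results

### 2.1. Least-favorable tensor

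A *frame* is an $n_i\times r$ matrix with orthonormal columns. Every $X\in\mathbf X_r$ can be written
$$X=(U_1\otimes\cdots\otimes U_k)\,G,$$
with frames $U_i$ and a *core* $G\in(\mathbb R^r)^{\otimes k}$. The core is unique up to orthogonal changes of basis.

To treat the cases together, let $m=k$ in cases Ten and Tuck, and $m=1$ in case Sym. In case Sym the core is symmetric, and every family indexed by the modes, such as $(U_i)$ or $(Q_i)$, is understood to be constant in $i$. Thus $N=\sum_{i\le m}n_i$ always.

Let $\phi(q)=-q-\log(1-q)$. For symmetric $r\times r$ matrices $0\preceq Q_i\prec I$, define
$$D_G(Q)=\|G\|^2-\langle G,(Q_1\otimes\cdots\otimes Q_k)G\rangle,\qquad \Phi(Q)=\sum_{i\le m}n_i\operatorname{tr}\phi(Q_i).$$
For $s>0$, the minimizers of $sD_G+\Phi$ form a nonempty compact set. Put
$$\mathbf M(X;s)=\mathbf M(G;s)=\max\{D_G(Q):\ Q\text{ minimizes }sD_G+\Phi\}.$$
Note that $\mathbf M(X;s)=s^{-1}\mathbf M(\sqrt sX;1)$. Theorem 2 will show that $\mathbf M$ describes the best risk attainable when the orientation of $X$ is unknown.

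For $k\ge3$, define the *critical strength* $\lambda_*$ by
$$\lambda_*^2=\min_{q_i\in(0,1)}\frac{\sum_{i\le m}n_i\phi(q_i)}{q_1\cdots q_k}.\tag{2.1}$$
Call the format *balanced* if some minimizer satisfies $\phi(q_i)\ge-\log(1-q_1\cdots q_k)$ for all $i$.

**Theorem 1 (The worst case of $\mathbf M$).**

1. *For every $k\ge2$, every format and every $X\in\mathbf X_r$, we have $\mathbf M(X;1)\le\kappa_krN$.*
2. *Let $k\ge3$ and let the format be balanced. Then $\sup_{X\in\mathbf X_r}\mathbf M(X;1)=r\lambda_*^2$, and the supremum is attained at*
$$X_*=\lambda_*\sum_{a\le r}e_a\otimes\cdots\otimes e_a .$$
3. *Let $k\ge3$. Cubic formats are balanced, with $\lambda_*^2=\kappa_kN>N$. There is $b_k>1$ such that every format with $\max_in_i\le b_k\min_in_i$ is balanced.*
4. *If all unfoldings of $X$ have rank exactly $r$, then $\mathbf M(\mu X;1)\to rN$ as $\mu\to\infty$.*

### 2.2. Minimax MSE

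Let $dg$ denote Haar probability measure on $O(n_1)\times\cdots\times O(n_m)$, which acts on tensors mode by mode.

**Theorem 2 (The best risk at each signal).** *Let $k\ge2$. There is $c_k>0$ such that the following hold for every class, every format and every $0<\varepsilon<1/2$.*

1. *If $\rho\le c_k\varepsilon^{150}$, then every estimator satisfies*
$$\int R(\hat X,gX)\,dg\ \ge\ \mathbf M(X;1+\varepsilon)-\varepsilon rN\qquad\text{for all }X\in\mathbf X_r.$$
2. *There is an estimator, not depending on $r$, such that for every $r$ with $\rho\le c_k\varepsilon^{150}$,*
$$R(\hat X,X)\ \le\ \mathbf M(X;1-\varepsilon)+\varepsilon rN\qquad\text{for all }X\in\mathbf X_r.$$

We have made no effort to optimize the exponent.

**Theorem 3 (An implicit formula for the minimax MSE).** *For every $k\ge2$, every class and every format, if $\rho$ is smaller than a constant depending on $k$, then*
$$\Big|\mathcal M^*-\sup_{X\in\mathbf X_r}\mathbf M(X;1)\Big|\le C_k\,\rho^{1/150}\,rN .$$

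### 2.3. Asymptotic minimax MSE

**Theorem 4 (An explicit formula in the low-rank limit).** *Fix $k\ge3$ and let $\rho\to0$ through balanced formats. In each of the three cases,*
$$\mathcal M^*=r\lambda_*^2+o(rN).$$
*In particular, for cubic formats $\mathcal M^*=(\kappa_k+o(1))\,rN$. For $k=2$ and any formats with $\rho\to0$, we have $\mathcal M^*=(1+o(1))\,rN$.*

In the setting of the first assertion, a uniformly random rotation of $(1+\varepsilon)^{-1/2}X_*$, with $\varepsilon\to0$ slowly, is an asymptotically least-favorable prior. By contrast, the estimator of Theorem 2 has risk at most $(1+3\varepsilon)rN$ in the limit of Theorem 1(4). The boundary case $k=2$ gives the value conjectured in [9].

### 2.4. Outline of this paper

Section 3 fixes notation and proves three auxiliary lemmas. Section 4 proves Theorem 1. Section 5 evaluates the Bayes risk when the core is known, uniformly over all cores. Section 6 removes the knowledge of the core and proves Theorems 2–4.

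## 3. Preliminaries

### 3.1. Scaling

An observation of a vector $\theta$ of *strength* $s$ is $\theta+Z/\sqrt s$, with $Z$ standard Gaussian. Using auxiliary noise, one can split an observation of strength $s_1+s_2$ into independent observations of strengths $s_1$ and $s_2$. We use randomized estimators freely, since averaging over the randomization cannot increase the MSE.

### 3.2. Notation

We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $A'$ for the transpose. The letter $C$ denotes constants that depend only on $k$. For families of matrices, $\langle A,B\rangle=\sum_{i\le m}\operatorname{tr}A_i'B_i$.

Let $\Gamma_i$ be the $r\times r$ Gram matrix of the $i$th unfolding of $G$. Applying a matrix $B$ to mode $i$ of $G$ gives a tensor of norm $\|B\Gamma_i^{1/2}\|$. Hence, for each $i$,
$$\|(B_1\otimes\cdots\otimes B_k)G\|\le\|B_i\Gamma_i^{1/2}\|\prod_{j\ne i}\|B_j\|_{\rm op}.\tag{3.1}$$
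Since $0\preceq Q_j\preceq I$ for all $j$, we also have
$$\operatorname{tr}(I-Q_i)\Gamma_i\le D_G(Q).\tag{3.2}$$

### 3.3. Quoted results

Besides Dudley's entropy bound, we use four known facts.

**(F1)** [18, 19] Let $\theta$ be a bounded random vector and $S\succeq0$, and let $K$ be the posterior covariance of $\theta$ given $S^{1/2}\theta+Z$. Twice the mutual information between $\theta$ and this observation is a concave function of $S$. Its gradient is $\mathbb EK$, which is continuous up to the boundary. Along $S=uI$, we have $\frac d{du}\mathbb EK=-\mathbb EK^2$.

**(F2)** (Reverse hypercontractivity [4].) Let $Z,W$ be independent standard Gaussian vectors, let $f\ge0$ be bounded, and let $0<\gamma<1$. Then
$$\mathbb E\log\mathbb E\big[f(\sqrt{1-\gamma}\,Z+\sqrt\gamma\,W)\mid Z\big]\ge\gamma^{-1}\log\mathbb Ef(Z)^\gamma .$$

**(F3)** (Warren [22].) A list of $\ell\ge p$ real polynomials of degree at most $d$ in $p$ variables takes at most $(4ed\ell/p)^p$ sign patterns in $\{\pm1\}^\ell$.

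**(F4)** [8] With probability at least $1-2e^{-x^2/2}$, all singular values of an $n\times r$ standard Gaussian matrix, $n\ge r$, lie within $\sqrt r+x$ of $\sqrt n$.

### 3.4. Auxiliary lemmas

The first lemma turns an estimator that rarely succeeds into one with small risk. We use it both to prove a concentration property and to construct our estimator. It combines penalized selection [3] with (F2), which plays a similar role in information-theoretic converses [17].

**Lemma 1 (Rare success is enough).** *Let $0<s\le2$ and $0<\sigma\le1/4$, and let $L$ be linear with $\|L\|_{\rm op}\le1$. For every estimator $T$ based on strength $s$, there is an estimator $T^+$ based on strength $s+2\sigma$ with the following property. For all $\theta$ and all $R,B\ge0$, if $\mathbb P_\theta\{\|T-L\theta\|^2\le R\}\ge e^{-B}$, then*
$$\mathbb E_\theta\|T^+-L\theta\|^2\le(1+8\sigma)R+24\sigma^{-3}(1+B).$$

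*Proof.* Split the data into $Y_1$, of strength $s+\sigma$, and $Y_2=\theta+Z_2/\sqrt\sigma$. Add fresh noise to $Y_1$ to lower its strength to $s$, and apply $T$. Repeating this gives outputs $t_1,t_2,\dots$, which are i.i.d. given $Y_1$.

Let $j$ be the first index with $\|t_j-L\theta\|^2\le R$, and let $\pi(Y_1)$ be the conditional probability of success in one trial. Apply (F2) with $\gamma=\sigma/(s+\sigma)\ge\sigma/3$, taking $f\in[0,1]$ to be the success probability of $T$ given its input noise. Since $f^\gamma\ge f$ and $\mathbb E[j\mid Y_1]=1/\pi(Y_1)$,
$$\mathbb E\log j\le-\mathbb E\log\pi(Y_1)\le3B/\sigma .$$

Let $T^+$ be a candidate $t_l$ minimizing $\|LY_2-t_l\|^2+4\sigma^{-2}\log l$. Write $\langle LZ_2,t_l-t_j\rangle=g_l\|t_l-t_j\|$. Given the candidates, each $g_l$ is centered Gaussian with variance at most one. Compare the minimizer with $t_j$, and use
$$2\sigma^{-1/2}g_l\|t_l-t_j\|\le2\sigma\|t_l-L\theta\|^2+2\sigma R+\sigma^{-2}g_l^2.$$
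This gives
$$(1-2\sigma)\|T^+-L\theta\|^2\le(1+2\sigma)R+\sigma^{-2}\Big[4\log j+\sup_l\,(g_l^2-4\log l)\Big].$$
Because $\mathbb P\{g_l^2>x\}\le e^{-x/2}$, the supremum has mean at most $\sum_l2l^{-2}<4$. Taking expectations finishes the proof. ∎

**Lemma 2 (Local entropy of a polynomial image).** *Let $\mathcal S$ be the image of a polynomial map of degree at most $k+1$ in $p$ real variables, and let $0<\eta\le1/2$. An $\eta R$-separated subset of $\mathcal S$ lying in a ball of radius $R$ has at most $\eta^{-Cp}$ points.*

*Proof.* We may assume that the ball is the unit ball. Consider $e^{px}$ separated points. A random affine function $\langle g,\cdot\rangle+g_0$ with standard Gaussian coefficients has opposite signs at $v$ and $w$ with probability $\angle((v,1),(w,1))/\pi$, which is at least $\|v-w\|/(2\pi)$.

By the union bound, some list of $\ell=\lceil p(1+13x/\eta)\rceil$ affine functions gives all the points different strict sign patterns. Composing with the polynomial map and applying (F3) yields $e^x\le4e(k+1)(2+13x/\eta)$. Hence $x\le C\log(1/\eta)$. ∎

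**Lemma 3 (Estimating one frame).** *Let $U$ be a uniformly distributed $n\times r$ frame, let $A\succeq0$, and let $M$ be the posterior mean of $U$ given $UA^{1/2}+W$, with $W$ standard Gaussian. Then*
$$(1-2r/n)(I+A/n)^{-1}\preceq\mathbb E(U-M)'(U-M)\preceq(I+A/n)^{-1}.$$

*Proof.* The upper bound is the error matrix of the best linear estimator. For the lower bound we may take $A$ diagonal. The error matrix is then diagonal too, by symmetry under sign changes of columns.

Fix a column, with entry $\alpha>0$ in $A$, and reveal all other columns. What remains is a uniform unit vector in dimension $d=n-r+1$. Its posterior density is proportional to $e^{\langle z,\cdot\rangle}$, where $\mathbb E\|z\|^2=\alpha(\alpha+d)$.

Let $\mu$ be the length of the posterior mean, so that the posterior variance is $v=1-\mu^2$. The posterior covariance is the Hessian of a radial function of $z$, so it has the eigenvalue $\mu/\|z\|$ in the $d-1$ directions orthogonal to $z$. Thus $v\ge(n-r)\mu/\|z\|$, that is,
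$$(1-v)/v^2\le\|z\|^2/(n-r)^2.$$
The left side is convex in $v\in(0,1]$. Put $w=1/\mathbb Ev-1$, $b=\alpha/n$ and $c=(1-r/n)^{-2}$. Jensen's inequality gives $w(1+w)\le cb(1+b)$. Hence $w\le cb$, and $\mathbb Ev\ge c^{-1}(1+b)^{-1}$. ∎

## 4. The least-favorable tensor has finite strength

A core of order three or more cannot in general be diagonalized. We therefore compare a minimizer with a competitor that improves $D_G$ by a fixed factor, whatever $G$ is.

**Lemma 4 (A bound valid for all cores).** *Let $q_1,\dots,q_k\in(0,1)$, and put $a=q_1\cdots q_k$ and $\ell=-\log(1-a)$. For every core,*
$$\mathbf M(G;1)\le\frac ra\sum_{i\le m}n_i\max\{\phi(q_i),\ell\}.$$
*Moreover, $\phi(q)>-\log(1-q^k)$ for $k\ge3$ and $0<q<1$.*

*Proof.* Define $p_i>1$ by $q_i^{p_i}=a$, so that $\sum_{i\le k}1/p_i=1$. Put
$$f_i(y)=\big(a+(1-a)y^{p_i}\big)^{1/p_i}.$$
Hölder's inequality gives $\prod_if_i(y_i)\ge a+(1-a)\prod_iy_i$.

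Let $Q$ minimize $D_G+\Phi$, and set $\tilde Q_i=f_i(Q_i)$. Expanding $G$ in the product of the eigenbases of the $Q_i$ shows that $D_G(\tilde Q)\le(1-a)D_G(Q)$. By minimality,
$$aD_G(Q)\le\Phi(\tilde Q)-\Phi(Q).$$
It remains to show that $\phi(f_i(y))-\phi(y)\le\max\{\phi(q_i),\ell\}$ for $0\le y<1$.

Write $p=p_i$. In the variable $v=-\log(1-y^p)$, the map $f_i$ is translation by $\ell$. With $y=e^{-2x}$,
$$\psi(v):=\frac{d\phi}{dv}=\frac{y^{2-p}(1-y^p)}{p(1-y)}=e^{(p-3)x}\,\frac{\sinh px}{p\sinh x}.\tag{4.1}$$
The logarithm of this expression is convex in $x$, since its second derivative is $\sinh^{-2}x-p^2\sinh^{-2}(px)\ge0$. So there is $v_0\in[0,\infty]$ such that $\psi$ is nonincreasing before $v_0$ and nondecreasing after it. Also $\psi(v)\to1$ as $v\to\infty$.

The derivative of $\int_v^{v+\ell}\psi$ is $\psi(v+\ell)-\psi(v)$. It is nonpositive for $v\le v_0-\ell$, nondecreasing on $[v_0-\ell,v_0]$, and nonnegative afterwards. The integral is therefore bounded by the larger of its values at $v=0$ and $v=\infty$. These are $\phi(q_i)$ and $\ell$.

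For the last assertion take $p=k\ge3$ in (4.1). Then $\psi>1$, so $\phi>v$. ∎

*Proof of Theorem 1.* (1) Take all $q_i$ equal to $q$ in Lemma 4. For $k\ge3$ the bound is $rN\phi(q)/q^k$, and we minimize over $q$. For $k=2$ the bound tends to $rN$ as $q\to0$.

(2) Lemma 4 and the definition of a balanced format give $\mathbf M(X;1)\le r\lambda_*^2$. Now let $G$ be the core of $X_*$. Given $Q$, let $y_{i,a}$ be the Euclidean norm of row $a$ of $Q_i$. By Hölder's inequality and (2.1),
$$\langle G,(\otimes_iQ_i)G\rangle=\lambda_*^2\sum_{a,b}\prod_i(Q_i)_{ab}\le\lambda_*^2\sum_a\prod_iy_{i,a}\le\sum_{i\le m}n_i\sum_a\phi(y_{i,a}).$$
The function $\phi(\sqrt z)=\sum_{j\ge2}z^{j/2}/j$ is convex, and $y_{i,a}^2=(Q_i^2)_{aa}$. So the right side is at most $\Phi(Q)$. Thus $Q=0$ is a minimizer, and $\mathbf M(X_*;1)=\|G\|^2=r\lambda_*^2$.

(3) The objective in (2.1) tends to infinity at the boundary of the cube, because $\phi(q)\ge q^2/2$ and $k\ge3$. In cubic format,
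$$\prod_{i\le k}q_i\le\frac1k\sum_{i\le k}q_i^k\le\frac1{k\kappa_k}\sum_{i\le k}\phi(q_i).$$
Hence $\lambda_*^2=\kappa_kN$, and every minimizer has equal coordinates. The last assertion of Lemma 4 shows that $\kappa_k>1$ and that the balance inequalities hold strictly at every minimizer. By compactness they persist when the ratios $n_i/n_j$ are close to one.

(4) Let $Q$ minimize $\mu^2D_G+\Phi$, and put $E_i=I-Q_i$. By part (1) and (3.2), $\mu^2\operatorname{tr}E_i\Gamma_i\le CrN$. Since $\Gamma_i\succ0$, we get $Q_i\to I$. For large $\mu$ we may thus differentiate along $E\mapsto(1+z)E$ at $z=0$, obtaining
$$\mu^2\sum_{i\le k}\langle G,(Q_1\otimes\cdots\otimes E_i\otimes\cdots\otimes Q_k)G\rangle=\sum_{i\le m}n_i\operatorname{tr}Q_i\longrightarrow rN .$$
By telescoping, $\mu^2D_G(Q)$ equals the left side with $Q_{i+1},\dots,Q_k$ replaced by $I$ in the $i$th term. This replacement changes each term by a factor $1+o(1)$. ∎

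We also need two stability properties of $\mathbf M$.

**Lemma 5 (Approximate minimizers).** *Let $0<\tau<s$.*

1. *If $Q$ minimizes $sD_G+\Phi$ to within $\eta$, then*
$$\mathbf M(G;s+\tau)-\eta/\tau\le D_G(Q)\le\mathbf M(G;s-\tau)+\eta/\tau.$$
*In particular $\mathbf M(G;\cdot)$ is nonincreasing.*
2. *If $1/4\le s\le2$ and $\|G^0-G\|^2\le\delta rN$ with $\delta\le1$, then*
$$\mathbf M(G^0;s)\le\mathbf M(G;s-\tau)+C\sqrt\delta\,rN/\tau.$$

*Proof.* (1) Let $Q^-$ be a minimizer at $s-\tau$. Add the inequality expressing the optimality of $Q^-$ against $Q$ to the one expressing the near-optimality of $Q$ against $Q^-$. The result is $\tau D_G(Q)\le\tau D_G(Q^-)+\eta$. The other bound is symmetric.

(2) For each $Q$, the map $G\mapsto D_G(Q)^{1/2}$ is a seminorm bounded by $\|G\|$. By Theorem 1(1), it follows that $|D_G-D_{G^0}|\le C\sqrt\delta\,rN$ at the minimizers of either problem. So a minimizer for $G^0$ is a minimizer for $G$ to within $C\sqrt\delta\,rN$, and part (1) applies. ∎

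## 5. Bayes MSE for a known core

From now on,
$$0<\tau\le1/16,\qquad\delta=\tau^5,\qquad\rho\le\delta^{30}.$$

Fix any core $G$. Let $U_1,\dots,U_m$ be independent uniform frames, and $X=(\otimes_iU_i)G$. We add weak direct observations of the frames, scaled to match the core:
$$H_i=\delta(NI+\Gamma_i),\qquad\theta=\big(X,\ U_1H_1^{1/2},\dots,U_mH_m^{1/2}\big).\tag{5.1}$$
This scaling makes the bounds below independent of the size and conditioning of $G$.

Observe $\theta$ at strength $u$. Let $V(u)$ be the Bayes risk for estimating $X$, let $M_i$ be the posterior mean of $U_i$, and put
$$Q_i(u)=\mathbb EM_i'M_i,\qquad E_i(u)=I-Q_i(u)=\mathbb E(U_i-M_i)'(U_i-M_i).$$
Posterior means are equivariant, and the group acts transitively on the frames. Therefore the loss in estimating $X$, and the matrices $(U_i-M_i)'(U_i-M_i)$, have the same law for every fixed value of the frames.

Using the raw observation of $U_iH_i^{1/2}$ as an estimator shows that
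$$\operatorname{tr}E_i(u)H_i\le4rN\qquad(u\ge1/4).\tag{5.2}$$

**Lemma 6 (The risk is determined by the overlaps).**
$$\int_{1/4}^2\big|V(u)-D_G(Q(u))\big|\,du\le C\delta rN .$$

Averaging over the strength to obtain concentration of overlaps is a standard device at fixed rank [1]. Step 1 below replaces the usual appeal to concentration of the free energy.

*Proof.* In the first two steps fix $i$ and drop it from the notation. Put
$$\xi=UH^{1/2},\qquad\bar\xi=MH^{1/2},\qquad\mathcal F=(\xi-\bar\xi)'(\xi-\bar\xi),\qquad F(u)=\mathbb E\mathcal F.$$
The function $\operatorname{tr}F$ is nonincreasing, and it is at most $4rN$ by (5.2). All integrals are over $u\in[1/4,2]$.

*Step 1: $\mathcal F$ concentrates.* Let $\sigma=\delta^6$, $B=(r^2+1)\log(3/\sigma)$ and $F^+=F(u+2\sigma)$. For an orthogonal projection $P$ on $\mathbb R^r$, let $R_P$ be the smallest number with $\mathbb P\{\operatorname{tr}P\mathcal F\le R_P\}\ge e^{-B}$.

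The variable $\operatorname{tr}P\mathcal F$ is the loss of $\bar\xi P$ as an estimator of $\xi P$, and its law does not depend on the frames. Apply Lemma 1 with $L\theta=\xi P$. The resulting estimator cannot beat the Bayes risk at strength $u+2\sigma$, so
$$\operatorname{tr}PF^+\le(1+8\sigma)R_P+C\sigma^{-4}r^2 .$$
Since $r^2\le\rho rN\le\sigma^5rN$, it follows that $\operatorname{tr}P(F^+-\mathcal F)\le C\sigma rN$, except with probability at most $e^{-B}$.

The projections have a $\sigma$-net in operator norm with at most $(3/\sigma)^{r^2}$ elements. With probability at least $1-\sigma$, the last bound holds on the whole net. In that event,
$$\operatorname{tr}(F^+-\mathcal F)_+=\max_P\operatorname{tr}P(F^+-\mathcal F)\le C\sigma rN+\sigma\operatorname{tr}(F^++\mathcal F).$$
Otherwise the left side is at most $\operatorname{tr}F^+$. Its mean is therefore at most $C\sigma rN$.

Now use $\|A\|_*=2\operatorname{tr}A_+-\operatorname{tr}A$, together with $\int\operatorname{tr}(F-F^+)\,du\le8\sigma rN$. This gives
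$$\int\mathbb E\|\mathcal F-F\|_*\,du\le2\int\mathbb E\|F^+-\mathcal F\|_*\,du\le C\delta^6rN .$$

If $W$ is the standard noise in the observation of $\xi$, and $\bar W$ is its posterior mean, then $\xi-\bar\xi=-(W-\bar W)/\sqrt u$. By (F4) and Jensen's inequality, $\mathbb E\operatorname{tr}|\mathcal F-F|^3\le CrN^3$. The Cauchy–Schwarz inequality now gives
$$\int\mathbb E\|\mathcal F-F\|^2\,du\le C\delta^3rN^2.\tag{5.3}$$

*Step 2: the overlap concentrates.* Let $(U_1^\circ,\dots,U_m^\circ)$ be a fresh draw from the posterior. Put $\xi^\circ=U^\circ H^{1/2}$ and $\Delta=U'U^\circ-Q$. Then $\mathbb E\Delta=0$, and $\Delta'$ has the same law as $\Delta$. Since $U'U=I$,
$$\Delta H^{1/2}=U'(\xi^\circ-\bar\xi)-M'(\xi-\bar\xi)-H^{-1/2}(\mathcal F-F).\tag{5.4}$$

Let $K_\xi$ be the posterior covariance of $\xi$, viewed as a vector. By (F1), $\mathbb E\|K_\xi\|^2\le-\frac d{du}\operatorname{tr}F$, so $\int\mathbb E\|K_\xi\|^2du\le4rN$. As $U$ and $\xi^\circ$ are independent given the data,
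$$\mathbb E\|U'(\xi^\circ-\bar\xi)\|^2=\mathbb E\operatorname{tr}\big[(UU'\otimes I_r)K_\xi\big]\le r\,\mathbb E\|K_\xi\|.$$
The same bound holds for the second term of (5.4), because $\|M\|_{\rm op}\le1$. The integrals of these two mean squares are at most $Cr\sqrt{rN}\le C\sqrt\rho\,rN$.

By (5.3) and $H\succeq\delta NI$, the third term contributes at most $C\delta^2rN$. Finally $\Gamma\preceq H/\delta$, so
$$\int\mathbb E\|\Delta\Gamma^{1/2}\|^2du=\int\mathbb E\|\Delta'\Gamma^{1/2}\|^2du\le C\delta rN.\tag{5.5}$$

*Step 3: expansion.* With $X^\circ=(\otimes_iU_i^\circ)G$,
$$V(u)=\|G\|^2-\mathbb E\langle X,X^\circ\rangle=\|G\|^2-\mathbb E\big\langle G,\big(\otimes_i(Q_i+\Delta_i)\big)G\big\rangle .$$
Expand the product. The term without any $\Delta_i$ gives $D_G(Q(u))$. Terms with one such factor have mean zero. A term with such factors in modes $i\ne j$ is at most $2^k\|\Delta_i'\Gamma_i^{1/2}\|\,\|\Delta_j\Gamma_j^{1/2}\|$ in absolute value, as one sees by moving $\Delta_i$ to the other side of the inner product. The lemma follows from (5.5). ∎

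The next lemma is a quantitative form of the convexity argument of Chen, Mourrat and Xia [5].

**Lemma 7 (The overlaps nearly solve the variational problem).** *For each $u\in[1/4,2]$ there is $\tilde Q$ with $|D_G(\tilde Q)-D_G(Q(u))|\le C\delta rN$ and*
$$uV(u)+\Phi(\tilde Q)\le\min\,(uD_G+\Phi)+C\delta rN .$$

*Proof.* Let $Q^*$ minimize $uD_G+\Phi$. Write $E^*=I-Q^*$ and $E=E(u)$. By Theorem 1(1) and (3.2),
$$\operatorname{tr}E_i^*\Gamma_i\le D_G(Q^*)\le CrN.\tag{5.6}$$
Set $\tilde E=(1-\delta^2)E+\delta^2E^*$ and $\tilde Q=I-\tilde E$. Changing one mode at a time, and using (5.2) and (5.6),
$$|D_G(\tilde Q)-D_G(Q(u))|\le\delta^2\sum_{i\le k}\operatorname{tr}(E_i+E_i^*)\Gamma_i\le C\delta rN .$$

Let $J(t,A)$ be twice the mutual information between the frames and the observations $\sqrt tX+Z$ and $U_iA_i^{1/2}+W_i$, $i\le m$. By (F1), $J$ is jointly concave, and its gradient at $(u,uH)$ is $(V(u),E)$. Put
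$$A_i^*=n_i\big((E_i^*)^{-1}-I\big),\qquad\tilde A_i=n_i\big(\tilde E_i^{-1}-I\big),$$
and let $(V^0,E^0)$ be the gradient of $J$ at $(0,A^*)$. Concavity gives
$$J(0,\tilde A)\le J(u,uH)-uV(u)+\langle E,\tilde A-uH\rangle,$$
$$J(u,uH)\le J(0,A^*)+uV^0+\langle E^0,uH-A^*\rangle .$$
Add these inequalities and discard $-u\langle E,H\rangle\le0$:
$$uV(u)+J(0,\tilde A)-J(0,A^*)\le uV^0+\langle E,\tilde A\rangle-\langle E^0,A^*\rangle+u\langle E^0,H\rangle.\tag{5.7}$$
We estimate the terms in turn.

*The inner products.* Lemma 3 gives $(1-2\rho)E^*\preceq E^0\preceq E^*$. Together with $E\preceq\tilde E/(1-\delta^2)$ and (5.6), this shows that the last three terms of (5.7) sum to at most
$$\sum_{i\le m}n_i\operatorname{tr}(\tilde Q_i-Q_i^*)+C\delta rN.$$

*The informations.* Let $h(A)=\sum_{i\le m}n_i\log\det(I+A_i/n_i)-J(0,A)$. By Lemma 3, the gradient of $h$ in $A_i$ lies between $0$ and $2\rho(I+A_i/n_i)^{-1}$. Since $E^*\preceq\delta^{-2}\tilde E$,
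$$h(\tilde A)\le h(A^*+\tilde A)\le h(A^*)+2\rho\langle E^*,\tilde A\rangle\le h(A^*)+2\rho\delta^{-2}rN.$$
Therefore
$$J(0,\tilde A)-J(0,A^*)\ge\sum_{i\le m}n_i\big(\log\det E_i^*-\log\det\tilde E_i\big)-C\delta rN .$$

*The risk $V^0$.* This is the Bayes risk for $X$ given only the observations $U_i(A_i^*)^{1/2}+W_i$. From them we can form
$$L_i=U_iQ_i^*+n_i^{-1/2}W_i(Q_i^*E_i^*)^{1/2}$$
and estimate $X$ by $(\otimes_iL_i)G$.

Let $O_i$ be the frame in the polar decomposition of $(I-U_iU_i')W_i$, and define $\tilde L_i$ by replacing $n_i^{-1/2}W_i$ with $O_i$. Then $U_i'\tilde L_i=\tilde L_i'\tilde L_i=Q_i^*$, so
$$\|X-(\otimes_i\tilde L_i)G\|^2=D_G(Q^*).$$
By (F4), the variable $\zeta=\max_i\|n_i^{-1/2}W_i-O_i\|_{\rm op}$ has $L^{2k}$ norm at most $C\sqrt\rho$. By (3.1) and (3.2),
$$\|(\otimes_iL_i)G-(\otimes_i\tilde L_i)G\|\le k\zeta(1+\zeta)^{k-1}D_G(Q^*)^{1/2}.$$
Hence $V^0\le D_G(Q^*)+C\sqrt\rho\,rN$.

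Substitute the three estimates in (5.7). Since $\Phi(Q)=-\sum_{i\le m}n_i[\operatorname{tr}Q_i+\log\det(I-Q_i)]$, the result is the stated inequality. ∎

**Lemma 8 (The Bayes MSE).** *For every core $G$ and $1/2\le s\le1$,*
$$\mathbf M(G;s+2\tau)-C\tau rN\le V(s)\le\mathbf M(G;s-2\tau)+C\tau rN .$$

*Proof.* By Lemma 6, each of the intervals $[s-\tau,s]$ and $[s,s+\tau]$ contains a point $u$ with $|V(u)-D_G(Q(u))|\le C\tau^4rN$. At such a point, the family $\tilde Q$ of Lemma 7 minimizes $uD_G+\Phi$ to within $C\tau^4rN$, and $|D_G(\tilde Q)-V(u)|\le C\tau^4rN$. Lemma 5(1) gives
$$\mathbf M(G;u+\tau)-C\tau^3rN\le V(u)\le\mathbf M(G;u-\tau)+C\tau^3rN.$$
Both $V$ and $\mathbf M(G;\cdot)$ are nonincreasing, and the lemma follows. ∎

## 6. Global minimax MSE

*Proof of Theorem 2.* We take $\tau$ to be a sufficiently small multiple of $\varepsilon$, depending only on $k$. The requirement $\rho\le\tau^{150}$ then determines $c_k$.

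(1) The average risk of any estimator over the orbit of $X$ is at least the Bayes risk under uniform frames. The extra observations in (5.1) can only lower the Bayes risk, so the average is at least $V(1)$. Apply Lemma 8.

(2) We construct a rule $T$ that guesses the core and simulates the extra observations in (5.1). It succeeds with probability at least $\exp(-C\tau^4rN)$, which is enough for Lemma 1.

*The rule.* For each $r$, fix a maximal $\sqrt{\delta rN}$-separated subset $\mathcal N_r$ of the set of all cores of tensors in $\mathbf X_r$. Given an observation of $X$ of strength $1-2\tau$, split it into $Y_0$, of strength $\tau$, and $Y_1$, of strength $u=1-3\tau$. Then proceed as follows.

- **(a)** Guess $r$ uniformly from $\{1,\dots,\min_in_i\}$.
- **(b)** Let $\tilde X=(\otimes_i\tilde U_i)\tilde G$ be a point nearest to $Y_0$ in the closure of $\mathbf X_r$.
- **(c)** Draw $G^0$ uniformly from the points of $\mathcal N_r$ within distance $C_1\sqrt{rN/\tau}$ of $\tilde G$, where $C_1=C_1(k)$ is large. Output zero if there are none.
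- **(d)** Form the matrices $H_i$ of (5.1) from $G^0$. Apply the Bayes rule of Section 5, for core $G^0$ and strength $u$, to the input
$$\big(Y_1,\ \tilde U_1H_1^{1/2}+W_1/\sqrt u,\ \dots,\ \tilde U_mH_m^{1/2}+W_m/\sqrt u\big),$$
where the $W_i$ are fresh Gaussian noise.

Fix $X\in\mathbf X_r$. Step (a) is correct with probability at least $1/N$, and we condition on this.

*The pilot estimate.* The difference set $\mathbf X_r-\mathbf X_r$ is a cone. It is the image of a polynomial map of degree at most $k+1$ in at most $4rN$ variables. If $Z_0$ is the standard noise in $Y_0$, the definition of $\tilde X$ gives
$$\|\tilde X-X\|\le2\tau^{-1/2}\sup\{\langle Z_0,v\rangle:\ v\in\mathbf X_r-\mathbf X_r,\ \|v\|\le1\}.$$
By Lemma 2 and Dudley's bound, the supremum has mean at most $C\sqrt{rN}$. So with probability at least $1/2$,
$$\|\tilde X-X\|^2\le CrN/\tau.\tag{6.1}$$
Condition on a value of $Y_0$ for which (6.1) holds.

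*Aligning the frames.* Write $X=(\otimes_iU_i)G$, rotating the frames so that $S_i=\tilde U_i'U_i$ is symmetric and positive semidefinite. Then
$$(U_i-\tilde U_i)'(U_i-\tilde U_i)=2(I-S_i)\preceq2(I-S_i^2)=2U_i'(I-\tilde U_i\tilde U_i')U_i .$$
The projection $I-\tilde U_i\tilde U_i'$, applied in mode $i$, annihilates $\tilde X$. Hence
$$\|(U_i-\tilde U_i)\Gamma_i^{1/2}\|^2\le2\|X-\tilde X\|^2.\tag{6.2}$$
By (3.1) and (6.2),
$$\|G-\tilde G\|=\|(\otimes_i\tilde U_i)G-\tilde X\|\le(1+\sqrt2k)\|X-\tilde X\|.$$

*Guessing the core.* If $C_1$ is large enough, some candidate in step (c) therefore satisfies
$$\|G^0-G\|^2\le\delta rN.\tag{6.3}$$
The cores form a polynomial image in $kr^2$, $r(r+1)$ or $r^k$ variables, in cases Ten, Sym and Tuck respectively. Each of these numbers is at most $2\rho rN$. By Lemma 2, event (6.3) has probability at least $\tau^{C\rho rN}$. Condition on such a $G^0$.

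*Simulating the extra observations.* Let $X^0=(\otimes_iU_i)G^0$ and $\theta^0=(X^0,(U_iH_i^{1/2})_{i\le m})$. If the input in step (d) had mean $\theta^0$, the Bayes rule would have its constant risk $V(u)$ for estimating $X^0$. By Lemmas 8 and 5(2),
$$V(u)\le\mathbf M(G^0;1-5\tau)+C\tau rN\le\mathbf M(G;1-6\tau)+C\tau rN .$$
By Markov's inequality, the loss would be at most $(1+\tau)V(u)$ with probability at least $\tau/2$. In that event, (6.3) and Theorem 1(1) give
$$\|T-X\|^2\le\mathbf M(X;1-6\tau)+C\tau rN.\tag{6.4}$$

The actual input has mean $(X,(\tilde U_iH_i^{1/2})_{i\le m})$. By (6.1)–(6.3), its squared distance from $\theta^0$ is at most
$$d^2=\delta rN+\delta\sum_{i\le m}\Big[4rN+\big(\sqrt2\|X-\tilde X\|+2\|G-G^0\|\big)^2\Big]\le C\tau^4rN .$$
By the Cauchy–Schwarz inequality, an event of probability $\pi$ under one of these two Gaussian laws has probability at least $\pi^2e^{-ud^2}$ under the other.

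*Conclusion.* Altogether, (6.4) holds with probability at least
$$\frac1{2N}\,\tau^{C\rho rN}\,\frac{\tau^2}4\,e^{-C\tau^4rN}\ \ge\ e^{-C'\tau^4rN},$$
where we used $1/N\le\rho\le\tau^{150}$. Apply Lemma 1 with $L=I$, $s=1-2\tau$ and $\sigma=\tau$. The estimator $T^+$ uses an observation of strength one and does not depend on $r$. Its risk is at most $\mathbf M(X;1-6\tau)+C\tau rN$, which proves (2). ∎

*Proof of Theorems 3 and 4.* Let $\bar{\mathbf M}=\sup_{X\in\mathbf X_r}\mathbf M(X;1)$, which is at most $\kappa_krN$. Since $\mathbf X_r$ is a cone, $\sup_X\mathbf M(X;s)=\bar{\mathbf M}/s$. Theorem 2 gives
$$\frac{\bar{\mathbf M}}{1+\varepsilon}-\varepsilon rN\le\mathcal M^*\le\frac{\bar{\mathbf M}}{1-\varepsilon}+\varepsilon rN .$$
Taking $\varepsilon=(\rho/c_k)^{1/150}$ proves Theorem 3.

For $k\ge3$, Theorem 4 follows from parts (2) and (3) of Theorem 1. For $k=2$, parts (1) and (4) give $\bar{\mathbf M}=rN$. ∎

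## 7. Discussion

The difference between matrices and tensors is visible in (4.1). In cubic format it reads
$$\psi=\frac1k\big(y+1+y^{-1}+\cdots+y^{2-k}\big).$$
At a nonzero stationary point of the rank-one variational problem with common overlap $y$, this is the value of $D_G$ per parameter.

- *Matrices.* Here $\psi=(1+y)/2$ increases with the overlap. The worst case is at infinity, and it costs the parameter count.
- *Tensors.* For $k\ge3$, $\psi$ decreases with the overlap. The worst case is a signal that cannot yet be estimated at all, so that its entire energy is lost.

Several questions remain open. We have not treated rank proportional to $n$, or multilinear rank with $r^{k-1}$ comparable to $n$; in both regimes the core is too large to be guessed. For unbalanced formats with $k\ge3$ we have only the implicit formula of Theorem 3 and the upper bound $\kappa_krN$ on its leading term. Finally, our estimator uses exhaustive search, and the results say nothing about the risk attainable in polynomial time.
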